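# Convex Hull Representations of Systems of *at_least* Predicates: A Square-Root Bound, Tight in the Exponent for Large Thresholds up to the Number of Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $r$ predicates, each requiring at least $m$ of its arguments to take a given value, on $n$ bounded integer variables. Dynamic programming represents the convex hull of their common solutions with about $(m+1)^r$ inequalities. We show that $n^2\,(Cm)^{r/2}$ inequalities suffice, for an absolute constant $C$. We then show that the exponent $1/2$ cannot be lowered. For every $\varepsilon>0$, all sufficiently large $m$ and all $r\ge m$, we construct a system on polynomially many variables whose hull needs $m^{(1/2-\varepsilon)r}$ inequalities, however many continuous variables are added. The upper bound also gives a deterministic optimization algorithm. Under the Strong Exponential Time Hypothesis, its exponent is optimal as $m\to\infty$.

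**Keywords:** Constraint Satisfaction, *at_least* Predicate, Integer Programming, Convex Hull, Extended Formulation, Set Multicover.

## 1. Introduction

In [26], Yan and Williams studied the convex hull of a single *at_least* predicate. They proposed such predicates as building blocks from which the hull of a whole model might be assembled. In this work we determine what the assembly costs. Given integer variables $l_i\le x_i\le u_i$, $i\in[n]=\{1,\dots,n\}$, consider the system

$$at\_least_{m_j}\{x_i : i\in I_j\}=k_j,\qquad j=1,\dots,r. \tag{1}$$

The $j$-th predicate holds when at least $m_j$ of the variables indexed by the set $I_j$ equal $k_j$. We call $m_j\ge1$ its *threshold*, and denote the feasible set of (1) by $S$.

A *representation* of a polytope $P$ is a linear system, possibly with extra continuous variables, whose solution set projects onto $P$. The least number of inequalities in a representation is the extension complexity $\mathrm{xc}(P)$. Equations are not counted, so passing to a face cannot increase it.

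We prove three results.

* Every system (1) has $\mathrm{xc}(conv(S))\le n^2C^r\sqrt{m_1\cdots m_r}$. A linear function can be optimized over $S$ in $C^r\sqrt{m_1\cdots m_r}$ times polynomial time (Theorem 1).
* For $m_0(\varepsilon)\le m\le r$, some system with all thresholds $m$ and $r^{O_\varepsilon(1)}$ variables has $\mathrm{xc}(conv(S))\ge m^{(1/2-\varepsilon)r}$. This is unconditional (Theorem 2).
* Under the Strong Exponential Time Hypothesis (SETH), for each fixed $m\ge m_0(\varepsilon)$, optimization with thresholds at most $m$ is impossible in $m^{(1/2-\varepsilon)r}$ times polynomial time (Theorem 3).

For 0-1 variables and $k_j=1$, system (1) is set multicover. The best earlier bound that we know for thresholds at most $m\le r$ has exponential factor $(m+1)^r$. It comes from dynamic programming [13] and yields a representation as in [20]. Bounds that do not depend on the thresholds have an exponent at least quadratic in $r$ [8, 22]. The recent algorithm of [7] treats a fixed number of rows.

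On the other side, Rothvoss's theorem on perfect matchings [24] gives $\mathrm{xc}\ge2^{\Omega(r)}$ already for $m=1$. The closest work to ours is by Knop, Pilipczuk and Wrochna [17]. They use coin-weighing matrices to exclude time $2^{o(r\log r)}$ for integer programs with $r$ rows and 0-1 coefficients, under the Exponential Time Hypothesis. Pelleriti and Pokutta [21] proved exponential extension complexity for stable set polytopes of bounded-degree graphs. Compressing those polytopes as in [17] is a natural route to a bound $r^{\Omega(r)}$, but it leaves the constant in the exponent undetermined. Our results identify that constant.

Several ideas are borrowed. Random orders were used to narrow knapsack dynamic programs in [5, 12], and Lemma 1 is a chaining estimate of the kind found in [4]. Lemma 3 combines Lindström's weighing matrices [18], in the Fourier form of Bshouty [6], with Behrend's spheres [2]. Such spheres were used to compare many copies of a value in [1]. Lemma 6 draws on brambles [25] and locally checkable proofs [10]. Lemma 7 uses the covering argument of Yannakakis [27], the decomposition method of [9, 19], and Janson's inequality as applied in [23].

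Section 2 gives examples, and Section 3 constructs the representation. Section 4 shows how to encode a constraint problem in few predicates. Sections 5 and 6 deduce the two lower bounds, and Section 7 concludes.

## 2. Illustrative Examples

First take one predicate, with $0\le x_i\le L$ and $0\le k\le L$. Its hull is the projection of

$$\sum_i y_i\ge m,\qquad 0\le y_i\le1,\qquad ky_i\le x_i\le ky_i+L(1-y_i).$$

Indeed, $y$ is a convex combination of 0-1 vectors with at least $m$ ones, and $x_i=ky_i+(1-y_i)\xi_i$ for some $\xi_i\in[0,L]$. So a single building block has a representation of linear size.

For $r$ predicates, one can scan the variables while keeping a counter for each predicate. This uses up to $(m+1)^r$ states. In a random order, however, a counter typically stays within $O(\sqrt m)$ of its expected value. This is the source of the square root.

The next example shows how predicates can be shared between comparisons. Choose one vector from each line below.

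$$\begin{array}{lll}(0,1,1,0),&(1,0,1,0),&(1,0,0,1);\\ (0,1,0,1),&(1,0,1,0);\\ (0,0,1,1),&(1,1,0,0).\end{array}$$

Let $c$ be their sum. Then $c_1-c_2-c_3+c_4$ reveals the first choice. Once that vector is subtracted, $c_1-c_2+c_3-c_4$ reveals the second, and the third follows.

Now make a second triple of choices, with sum $c'$, and add the complements of those three vectors to $c$. Four predicates of threshold 3 can then express $c+(3,3,3,3)-c'\ge(3,3,3,3)$. Both $c$ and $c'$ have coordinate sum 6, so this forces $c=c'$. Thus the four predicates check three equalities together.

Section 4 extends this to many copies of each value. There, each predicate of threshold $m$ checks almost $\frac12\log_2m$ bits.

## 3. Convex Hull Representation of a System of Predicates

We may assume that every $m_j\le n$. Let $Q$ be the least power of two with $Q\ge\max(n,2)$. Identify $[n]$ with a subset of the field $\mathbb F_Q$, and fix a bijection from $\mathbb F_Q$ to $\{0,1/Q,\dots,(Q-1)/Q\}$. Each polynomial of degree at most 3 then gives a map $\tau:[n]\to[0,1)$, which we call a *schedule*.

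There are $Q^4\le16n^4$ schedules. For a uniformly random one, the values at any four distinct indices are independent and uniform. A schedule orders the variables by increasing $\tau$, with ties broken by index. Let $\theta_t$ be the value of $\tau$ at the $t$-th variable.

**Lemma 1** Let $W\subseteq[n]$ have $m\ge1$ elements, and let $c_t$ of them be among the first $t$ variables. For a random schedule,

$$\mathbb E\max_{1\le t\le n}|c_t-m\theta_t|\le11\sqrt m .$$

**Proof:** Put $J=\lfloor\log_2m\rfloor$. For $0\le j\le J$, divide $[0,1)$ into $2^j$ equal half-open intervals. The number of elements of $W$ sent into one of them has mean $\mu=m2^{-j}\ge1$. Its fourth central moment is at most $\mu+3\mu^2\le4\mu^2$. If $Z_j$ is the largest absolute deviation of these $2^j$ counts from $\mu$, then

$$\mathbb EZ_j\le(2^j\cdot4\mu^2)^{1/4}=\sqrt{2m}\;2^{-j/4}.$$

Round $\theta_t$ down to a multiple $\theta'$ of $2^{-J}$. The interval $[0,\theta')$ is a disjoint union of at most one interval from each level $1,\dots,J$. Every element of $W$ sent there is counted by $c_t$. The other elements counted by $c_t$ lie in one interval of level $J$, so there are at most $2+Z_J$ of them. Also $0\le m(\theta_t-\theta')<2$. Hence, for all $t$,

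$$|c_t-m\theta_t|\le Z_1+\dots+Z_J+Z_J+2 .$$

Since $\sum_{j\ge1}2^{-j/4}<5.3$, the right side has expectation at most $6.3\sqrt{2m}+2\le11\sqrt m$. □

Put $w_j=\lceil\sqrt{m_j}\rceil$ and

$$\mathcal B(\theta)=\Big\{c\in\mathbb Z^r:\ \sum_{j}\frac{|c_j-m_j\theta|}{w_j}\le22r\Big\}.$$

**Lemma 2** We have $|\mathcal B(\theta)|\le(90e)^r\sqrt{m_1\cdots m_r}$. Moreover, let $W_j\subseteq[n]$ be any sets of sizes $m_j$. Let $c(t)\in\mathbb Z^r$ count their elements among the first $t$ variables. Then at least half of the schedules satisfy $c(t)\in\mathcal B(\theta_t)$ for all $t\in[n]$.

**Proof:** Each point of $\mathcal B(\theta)$ contributes at least $e^{-r}$ to the expansion of

$$\prod_j\ \sum_{c_j\in\mathbb Z}\exp\Big(-\frac{|c_j-m_j\theta|}{22w_j}\Big).$$

The sum of a unimodal function over $\mathbb Z$ is at most its maximum plus its integral. So the $j$-th factor is at most $1+44w_j\le90\sqrt{m_j}$, which proves the first claim.

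By Lemma 1, the quantity $\sum_j\max_t|c_j(t)-m_j\theta_t|/w_j$ has expectation at most $11r$. Markov's inequality gives the second claim. □

These two lemmas give the upper bound.

**Theorem 1** There is an absolute constant $C$ such that every feasible system (1) satisfies

$$\mathrm{xc}(conv(S))\le n^2\,C^r\sqrt{m_1\cdots m_r}.$$

Moreover, a deterministic algorithm minimizes any rational linear function over $S$, or reports that $S$ is empty. Its running time is $C^r\sqrt{m_1\cdots m_r}$ times a polynomial in the input length.

**Proof:** Call $l_i$, $u_i$ and those $k_j$ lying between them the *candidates* for $x_i$. Let $S^\circ$ consist of the points of $S$ all of whose coordinates are candidates. A coordinate that is not a candidate can be moved to either bound without losing feasibility. Hence $conv(S)=conv(S^\circ)$.

For each schedule, build a network with source $(0,\mathbf 0)$ and further nodes $(t,c)$, where $t\in[n]$ and $c\in\mathcal B(\theta_t)$. Let $x_i$ be the $t$-th variable. For each candidate $v$ and each set $J\subseteq\{j:i\in I_j,\ k_j=v\}$, include the arcs

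$$(t-1,c)\longrightarrow(t,c+\mathbf 1_J)$$

whose ends are nodes. Label these arcs "$x_i=v$". The sink is $(n,(m_1,\dots,m_r))$, if this is a node. The network has at most $n(r+2)(180e)^r\sqrt{m_1\cdots m_r}$ arcs.

Every path from source to sink spells out a point of $S^\circ$. Conversely, given $x\in S^\circ$, choose $W_j\subseteq I_j$ to consist of $m_j$ indices with $x_i=k_j$. By Lemma 2, $x$ is spelled out in at least half of the networks. Since $|S^\circ|\le(r+2)^n$, repeated halving finds at most $n\log_2(r+2)+1$ networks that together spell out all of $S^\circ$.

Merge their sources, and merge their sinks. The unit flows in the resulting acyclic network form the convex hull of its source–sink paths, and need one inequality per arc. Set $x_i=\sum_v v\cdot(\text{flow on arcs labelled }x_i=v)$. This is a representation of $conv(S)$ of the stated size.

For the algorithm, generate each of the at most $16n^4$ networks forward from its source, and compute a shortest path. □

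## 4. Encoding a Constraint Problem in Few Predicates

Fix integers $\lambda,d\ge1$ and $M=2^\kappa\ge2$. The next lemma uses $dM$ inequalities to compare $M$ values with up to $\lambda$ copies each. The number $\lambda$ costs only a factor $2\lambda$ per inequality in (2).

**Lemma 3** For the $M$ subsets $T\subseteq[\kappa]$, there are nonempty sets $D_T$ with $|D_T|\le M^d$ and

$$\prod_T|D_T|\ \ge\ \Big(\frac{\sqrt M}{2\lambda}\Big)^{dM}(dM^2)^{-M}. \tag{2}$$

There are also vectors $g(T,i,a)\in\{0,1\}^{dM}$, for $i\in[\lambda]$ and $a\in D_T$, with the following properties.

(i) For fixed $T$ and $a$, the vectors $g(T,1,a),\dots,g(T,\lambda,a)$ have disjoint supports.

(ii) For each $T$, let $0\le\lambda_T\le\lambda$ and $a_T,a_{T,1},\dots,a_{T,\lambda_T}\in D_T$. If, in every coordinate,

$$\sum_T\sum_{i\le\lambda_T}g(T,i,a_{T,i})\ \ge\ \sum_T\sum_{i\le\lambda_T}g(T,i,a_T), \tag{3}$$

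then $a_{T,i}=a_T$ for all $T$ and $i$.

**Proof:** Put $B_T=\lfloor2^{|T|}/(2\lambda)\rfloor$. The squared Euclidean norm takes at most $dB_T^2+1\le dM^2$ values on $\{0,\dots,B_T\}^d$. Let $D_T$ be a largest subset on which it is constant. Then

$$\frac{(2^{|T|}/2\lambda)^d}{dM^2}\le|D_T|\le M^d.$$

Since $\prod_T2^{|T|}=M^{M/2}$, this gives (2).

The set $T$ has at least $\lambda B_T$ subsets of even size and at least $\lambda B_T$ of odd size. Choose distinct even subsets $Y^+_{i,c}$ and distinct odd subsets $Y^-_{i,c}$ of $T$, for $i\in[\lambda]$ and $c\in[B_T]$. Index the $dM$ coordinates by pairs $(\ell,Y)$, with $\ell\in[d]$ and $Y\subseteq[\kappa]$. Let $g(T,i,a)_{\ell,Y}=1$ exactly when

$$Y\cap T\in\{Y^+_{i,c}:c\le a_\ell\}\cup\{Y^-_{i,c}:c>a_\ell\}.$$

Property (i) is immediate. For $U\subseteq[\kappa]$, direct summation gives

$$\sum_Y(-1)^{|Y\cap U|}g(T,i,a)_{\ell,Y}=\begin{cases}B_T\,2^{\kappa-|T|}&\text{if }U=\emptyset,\\ (2a_\ell-B_T)\,2^{\kappa-|T|}&\text{if }U=T,\\ 0&\text{if }U\not\subseteq T.\end{cases} \tag{4}$$

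By the first case, the two sides of (3) have the same coordinate sum. So (3) holds with equality.

Suppose that (ii) fails. Take $U$ maximal under inclusion such that $a_{U,i}\ne a_U$ for some $i$. Apply the signed sum in (4) to both sides of (3), for each $\ell$. Sets $T$ that do not contain $U$ contribute zero. Sets that strictly contain $U$ contribute equally to both sides, by maximality. What remains is $\sum_ia_{U,i}=\lambda_Ua_U$. All these vectors have the same norm, so

$$\sum_i\|a_{U,i}-a_U\|^2=2\lambda_U\|a_U\|^2-2\Big\langle\sum_ia_{U,i},\,a_U\Big\rangle=0 .$$

This contradicts the choice of $U$. □

A *packed problem* is a constraint satisfaction problem of the following form. Its $N$ variables, called *sites*, are partitioned into *packs* of size $M$. Within a pack, the sites are indexed by the sets $T\subseteq[\kappa]$, and the site with index $T$ has domain $D_T$. Each constraint $e\in E$ has a scope and a list of allowed tuples. Each site lies in at most $\lambda$ scopes, and each scope meets each pack at most once.

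Introduce a 0-1 variable $x_{v,b}$ for each site $v$ and value $b$. Introduce also a 0-1 variable $x_{e,\alpha}$ for each constraint $e$ and allowed tuple $\alpha$. A solution $a$ of the packed problem has an incidence vector $x(a)$ in these variables, with $K=N+|E|$ ones.

**Lemma 4** There is a system of $(d+1)N+|E|$ predicates on these variables, with all $k_j=1$ and thresholds $1$ or $M$, such that every feasible point has at least $K$ ones. The feasible points with exactly $K$ ones are precisely the vectors $x(a)$.

**Proof:** For each site and each constraint, impose $at\_least_1$ on its own group of variables. These $K$ groups are disjoint. So a feasible point has at least $K$ ones, and one with exactly $K$ ones selects a single member of each group.

Give each pack $dM$ further predicates of threshold $M$, indexed by the coordinates in Lemma 3. Consider a site $v$ with index $T$, and number the constraints containing it from $1$ to $\lambda_T$. Among the predicates of its pack:

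* let $x_{v,b}$ be an argument of those marked by $\mathbf 1-\sum_{i\le\lambda_T}g(T,i,b)$, which is a 0-1 vector by (i);
* if $e$ is the $i$-th constraint at $v$, let $x_{e,\alpha}$ be an argument of those marked by $g(T,i,\alpha_v)$.

No argument is repeated, because a scope meets a pack at most once.

Select one member of each group. The vector of counts in a pack equals $M\mathbf 1$, plus the left side of (3), minus the right side. By (ii), its predicates hold exactly when each selected tuple agrees with the selected values of the sites in that pack. □

## 5. Lower Bound for Convex Hull Representations

We need a problem with few constraints per site whose hull is almost as costly as a list of all its solutions. We build it on an expanding graph.

**Lemma 5** Let $s$ divide $N$, and put $h=N/s$. There is a graph $G$ on $N$ vertices, of maximum degree at most $4s^2$, in which any two disjoint sets of $h$ vertices are joined by an edge. In such a graph, every set of at least $3h$ vertices contains a path on $h$ vertices.

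**Proof:** Take $2s^2$ independent random permutations $\pi$, and join each $v$ to each $\pi(v)\ne v$. Two given disjoint sets of size $h$ are left unjoined with probability at most $(1-1/s)^{2s^2h}\le e^{-2N}$. There are at most $3^N$ such pairs, so a suitable graph exists.

For the second claim we use the argument of [3]. Run depth-first search on the given set. The stack always forms a path, and no edge joins a finished vertex to an unvisited one. At some moment the finished and unvisited vertices are equally numerous. Each class then has fewer than $h$ members, so the stack has more than $h$. □

Fix such a graph $G$, with vertex set $V$.

**Lemma 6** There are an alphabet $\Gamma$, with a blank symbol and $|\Gamma|\le2N^3$, and a function $f:\Gamma^V\to\mathbb Z_{\ge0}$ with the following properties.

(i) $f$ is a sum of terms, each depending on one vertex or on the two ends of one edge.

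(ii) $f$ equals 1 at the all-blank word.

(iii) For every $I\subseteq V$ with $|I|\ge3h$, some zero of $f$ is blank outside $I$.

**Proof:** A non-blank symbol is a triple $(o,t,w)\in V\times[h]\times V$, giving an origin, a position and a successor. A *root* is a vertex with position 1. A *fault* is one of the following:

* a root whose origin is not itself;
* a vertex with symbol $(o,t,w)$ and $t<h$, where $w$ is not a neighbour carrying a symbol of the form $(o,t+1,\cdot)$;
* an edge whose ends are non-blank and have different origins.

Put $f=1-\#\text{roots}+N\cdot\#\text{faults}$. Properties (i) and (ii) are clear, and $f\ge1$ if there is a fault.

Suppose there is no fault. Following successors from a root gives $h$ distinct vertices with that root as origin. Two roots would give two disjoint such sets, and an edge between them would be a fault. So there is at most one root, and $f\ge0$.

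For (iii), take a path $v_1,\dots,v_h$ in $I$. Give $v_t$ the symbol $(v_1,t,v_{t+1})$, with $v_{h+1}$ arbitrary, and leave all other vertices blank. □

Give each vertex a nonempty domain $D_v$ of size at most $q$, where $q\ge3$. Regard each edge as a constraint allowing all pairs. Let $A=\prod_vD_v$ and $P_G=conv\{x(a):a\in A\}$.

We use Janson's inequality in the following form [16, Theorem 2.14]. Choose elements of a finite set independently, and consider a family of events, each saying that a given subset is entirely chosen. Let $\mu$ be the sum of their probabilities. Let $\Delta$ be the sum of the joint probabilities over ordered pairs whose subsets intersect, including identical pairs. Then no event occurs with probability at most $\exp(-\mu^2/(2\Delta))$.

**Lemma 7** We have

$$\mathrm{xc}(P_G)+1\ \ge\ \frac{\prod_v|D_v|}{q^{3h}\,(16N^5\ln q)^N}.$$

**Proof:** Take a representation with $R$ inequalities, and fix a lift of each $x(a)$. Let $X_t\subseteq A$ consist of those $a$ whose lift satisfies the $t$-th inequality strictly. Put $X_0=A$.

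Given maps $y_v:D_v\to\Gamma$, write $y(a)=(y_v(a_v))_{v\in V}$. Call $a$ *blank* if $y(a)$ is all blank. Call $X\subseteq A$ *clean* if $f(y(a))>0$ for all $a\in X$.

By Lemma 6(i), $f(y(a))$ is an affine function of $x(a)$, and this function is nonnegative on $P_G$. By linear programming duality, it is a nonnegative constant plus a nonnegative combination of the $R$ slacks. By Lemma 6(ii), every blank point therefore lies in a clean set among $X_0,\dots,X_R$.

Choose all the symbols $y_v(b)$ independently and uniformly. Put $p=1/|\Gamma|$ and $\sigma=4N^2|\Gamma|\ln q$. We claim that every fixed $X\subseteq A$ satisfies

$$\mathbb E\big[\mathbf 1\{X\text{ is clean}\}\cdot\#\{\text{blank points of }X\}\big]\le1+q^{3h}(\sigma p)^N. \tag{5}$$

We split $X$ into pieces, independently of $y$. Suppose that the remaining set $X'$ has more than $q^{3h}\sigma^N$ points. Choose a maximal $J\subseteq V$ such that some assignment on $J$ is shared by at least $\sigma^{-|J|}|X'|$ points of $X'$. The empty set qualifies, so $J$ exists. Remove the points sharing that assignment as a piece $F$, and repeat.

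Consider one piece, and put $I=V\setminus J$. Since $|F|>q^{3h}$, we have $|I|>3h$. By maximality, any assignment on a nonempty $U\subseteq I$ is shared by at most $\sigma^{-|U|}|F|$ points of $F$.

Let $z$ be a zero of $f$ that is blank outside $I$. For $a\in F$, let $\mathcal E_a$ be the event that $y_v(a_v)=z_v$ for all $v\in I$. If $F$ contains a blank point, then $y(a)$ is blank on $J$ for every $a\in F$. In that case $\mathcal E_a$ implies $y(a)=z$. So if $X$ is clean and $F$ contains a blank point, no event $\mathcal E_a$ occurs.

Apply Janson's inequality, calling a pair $(v,b)$ with $v\in I$ chosen when $y_v(b)=z_v$. Here $\mu=|F|p^{|I|}$. Classifying pairs of points by the set $U\subseteq I$ on which they agree gives

$$\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne U\subseteq I}(\sigma p)^{-|U|}\le\Big(1+\frac1{\sigma p}\Big)^N-1\le\frac{2N}{\sigma p}.$$

Thus no $\mathcal E_a$ occurs with probability at most $\exp(-\sigma p/(4N))=q^{-N}$. The pieces hold at most $q^N$ points in total, so they contribute at most 1 to (5). The final remainder has at most $q^{3h}\sigma^N$ points, each blank with probability $p^N$. This proves (5).

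The expected number of blank points in $A$ is $p^N|A|$. Summing (5) over $X_0,\dots,X_R$, and using $\sigma p\ge1$, we get

$$p^N|A|\le2(R+1)\,q^{3h}(\sigma p)^N.$$

Since $\sigma\le8N^5\ln q$, the lemma follows. □

We now put the encoding and this bound together.

**Theorem 2** For every $0<\varepsilon<1/2$ there are constants $m_0$ and $c$ with the following property. For all integers $m_0\le m\le r$ and $1\le k\le L$, there is a system

$$at\_least_m\{x_i:i\in I_j\}=k,\qquad j=1,\dots,r,$$

on at most $r^c$ variables, each with domain $\{0,\dots,L\}$, such that

$$\mathrm{xc}(conv(S))\ge m^{(1/2-\varepsilon)r}.$$

**Proof:** *Parameters.* Fix a power of two $s\ge8/\varepsilon$, and put $\lambda=4s^2$. Let $M$ be the largest power of two not exceeding $m^{1-1/s}$. Put

$$d=\Big\lceil\frac{s\lambda\log r}{\log m}\Big\rceil,\qquad N_0=\frac r{d+\lambda},\qquad N=M\Big\lfloor\frac{N_0}M\Big\rfloor,\qquad q=M^d .$$

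Since $r\ge m$, we have $d\ge s\lambda$ and $d+\lambda\le3s\lambda\log r/\log m$. The function $t/\log t$ increases for $t\ge3$, so $N_0\ge m/(3s\lambda)$. For $m_0$ large enough, it follows that

$$s\mid M,\qquad M\ge m^{1-2/s},\qquad 2\lambda\le m^{1/s},\qquad N\ge2\lambda M,\qquad (1-2/s)r\le dN\le r .$$

*The 0-1 system.* Take $G$ from Lemma 5. The Hajnal–Szemerédi theorem [11] states that a graph of maximum degree less than $t$ splits into $t$ independent sets whose sizes differ by at most one. With $t=N/M>\lambda$, it splits $G$ into independent sets of size exactly $M$.

Use these sets as packs, and the edges as constraints allowing all pairs. Lemma 4 gives a system of at most $(d+1)N+\lambda N/2\le r$ predicates. Its hull has $P_G$ as the face $\sum_i x_i=K$.

Repeat predicates until there are exactly $r$. Raise each threshold $m'$ to $m$ by adding $m-m'$ fresh arguments to that predicate. The old hull is the face on which all fresh variables equal 1. Call the new hull $P$. Since $q\le m^d\le r^{s\lambda+1}$, the number of variables satisfies $n\le rq^2+r^2\le r^{2s\lambda+4}$.

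Each of $16,d,M,N,\ln M$ is at most $r$. Hence

$$dM^2\cdot16N^5\ln q\le r^{11}\le m^{d/s}.$$

Now apply Lemma 7, with (2) for each of the $N/M$ packs and $q^{3h}=M^{3dN/s}$. This gives

$$\mathrm{xc}(P)+1\ \ge\ \Big(\frac{M^{1/2-3/s}}{2\lambda\,m^{1/s}}\Big)^{dN}\ \ge\ m^{(1/2-6/s)dN}\ \ge\ m^{(1/2-7/s)r}.$$

*General $k$ and $L$.* Use the same sets $I_j$, with value $k$ and domains $\{0,\dots,L\}$. Then $kP\subseteq conv(S)$. Every $x\in S$ dominates $k$ times the indicator vector of $\{i:x_i=k\}$, and this indicator vector lies in $P$. So $conv(S)\subseteq kP+\mathbb R^n_{\ge0}$. Since $P$ is closed upwards within the unit cube,

$$conv(S)\cap\{x:\ x_i\le k\text{ for all }i\}=kP .$$

Therefore $\mathrm{xc}(conv(S))\ge\mathrm{xc}(P)-n\ge m^{(1/2-8/s)r}$, once $m_0$ is large enough. □

Consider all feasible systems of $r$ predicates with threshold $m$ on at most $2^r$ bounded variables. Theorems 1 and 2 show that their largest extension complexity is

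$$m^{(1/2+o(1))\,r}\qquad\text{as }m\to\infty,\text{ uniformly in }r\ge m .$$

## 6. Lower Bound for Optimization

SETH [14] asserts that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

We also use the Sparsification Lemma [14, 15]. For all $w$ and $\delta>0$ there is a constant $c$ with the following property. In time $2^{\delta\nu}\nu^{O(1)}$, any $w$-CNF formula can be rewritten as a disjunction of at most $2^{\delta\nu}$ such formulas on the same variables. In each of them, every variable occurs in at most $c$ clauses.

**Theorem 3** Assume SETH. For every $0<\varepsilon<1/2$ there is an $m_0$ such that the following holds for each fixed $m\ge m_0$. No deterministic algorithm minimizes $\sum_ix_i$ subject to (1), for 0-1 variables, $k_j=1$ and thresholds at most $m$, in time $m^{(1/2-\varepsilon)r}(n+r)^{O(1)}$.

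**Proof:** Take $w$ from SETH for this $\varepsilon$, and take $c$ from the Sparsification Lemma for $\delta=\varepsilon/4$. Choose $d>6$ so large that

$$\gamma=\frac{1+1/d}{1/2-3/d}+\frac2d\qquad\text{satisfies}\qquad\Big(\frac12-\varepsilon\Big)\gamma\le1-\frac{3\varepsilon}2 .$$

This is possible because $\gamma\to2$ as $d\to\infty$. Logarithms below are to base 2.

Let $M$ be the largest power of two not exceeding $m$, and put $\lambda=cd\log M$. A site with domain $D_T$ can store $b_T=\lfloor\log|D_T|\rfloor\le d\log M$ bits. By (2), for large $m$ a pack can store

$$b=\sum_Tb_T\ \ge\ dM\Big(\tfrac12\log M-\log2\lambda\Big)-M\log(2dM^2)\ \ge\ \Big(\frac12-\frac3d\Big)dM\log m$$

bits. From now on $m$ is fixed, and only $\nu$ grows.

Take one sparsified formula. Divide its at most $c\nu$ clauses into at most $\nu/(d\log M)+1$ *bundles*, each with at most $\lambda$ clauses. A Boolean variable shares a bundle with at most $c\lambda w$ others. So the variables can be coloured greedily with $O(1)$ colours, in such a way that no bundle contains two variables of the same colour. Cut the colour classes into $\nu/b+O(1)$ sets, each of size at most $b$.

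Create one pack for each of these sets. Assign at most $b_T$ of its Boolean variables to the site with index $T$, and map $D_T$ onto their truth assignments. Each bundle becomes a constraint on the sites holding its variables, allowing the tuples that satisfy its clauses.

A site lies in at most $cb_T\le\lambda$ scopes, and the colouring ensures that a scope meets a pack at most once. So this is a packed problem, and it is solvable exactly when the formula is satisfiable. Its domains and scopes have constant size.

Lemma 4 now produces, in polynomial time, a system with $n=O(\nu)$ variables and

$$r\le(d+1)M\,\frac\nu b+\frac{\nu}{d\log M}+O(1)$$

predicates. Hence $r\log m\le\gamma\nu+O(1)$. The formula is satisfiable exactly when the minimum of $\sum_ix_i$ is $K$.

An algorithm as in the statement would decide all the sparsified formulas in total time

$$2^{\varepsilon\nu/4}\cdot2^{(1-3\varepsilon/2)\nu}\,\nu^{O(1)}=O(2^{(1-\varepsilon)\nu}).$$

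This contradicts SETH. □

## 7. Conclusion

One *at_least* predicate has a representation of linear size. When many are combined, each multiplies the worst-case size by $m^{1/2+o(1)}$, provided that the threshold $m$ is large and at most the number of predicates. This limits every procedure that assembles exact linear representations from these building blocks, including any procedure for nested predicates, since a conjunction is itself an *at_least* predicate.

Our results are asymptotic, and we have not optimized the constants. They do not give the best base of the exponential for small thresholds. They also do not settle the worst-case size when $m$ is much larger than $r$. There, adding fresh arguments to the systems of Theorem 2 gives only $r^{(1/2-\varepsilon)r}$.

## Reference

[1] Abboud, A., K. Bringmann, D. Hermelin and D. Shabtay (2022), "SETH-based lower bounds for Subset Sum and Bicriteria Path", ACM Transactions on Algorithms, 18(1).

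[2] Behrend, F.A. (1946), "On sets of integers which contain no three terms in arithmetical progression", Proceedings of the National Academy of Sciences, 32, 331-332.

[3] Ben-Eliezer, I., M. Krivelevich and B. Sudakov (2012), "The size Ramsey number of a directed path", Journal of Combinatorial Theory B, 102, 743-755.

[4] Braverman, V., S.R. Chestnut, N. Ivkin, J. Nelson, Z. Wang and D.P. Woodruff (2017), "BPTree: an $\ell_2$ heavy hitters algorithm using constant memory", Proceedings of PODS.

[5] Bringmann, K. and A. Cassis (2023), "Faster 0-1-knapsack via near-convex min-plus-convolution", Proceedings of ESA.

[6] Bshouty, N.H. (2009), "Optimal algorithms for the coin weighing problem with a spring scale", Proceedings of COLT.

[7] Chen, L., Y. Mao and G. Zhang (2026), "Bounded integer programming in almost $N^{2d}$ time", arXiv:2610.25955.

[8] Eisenbrand, F. and R. Weismantel (2020), "Proximity results and faster algorithms for integer programming using the Steinitz lemma", ACM Transactions on Algorithms, 16(1).

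[9] Göös, M., S. Lovett, R. Meka, T. Watson and D. Zuckerman (2016), "Rectangles are nonnegative juntas", SIAM Journal on Computing, 45, 1835-1869.

[10] Göös, M. and J. Suomela (2016), "Locally checkable proofs in distributed computing", Theory of Computing, 12.

[11] Hajnal, A. and E. Szemerédi (1970), "Proof of a conjecture of P. Erdős", Combinatorial Theory and its Applications II, North-Holland, 601-623.

[12] He, Q. and Z. Xu (2024), "Simple and faster algorithms for knapsack", Proceedings of SOSA.

[13] Hua, Q.-S., Y. Wang, D. Yu and F.C.M. Lau (2010), "Dynamic programming based algorithms for set multicover and multiset multicover problems", Theoretical Computer Science, 411, 2467-2474.

[14] Impagliazzo, R. and R. Paturi (2001), "On the complexity of $k$-SAT", Journal of Computer and System Sciences, 62, 367-375.

[15] Impagliazzo, R., R. Paturi and F. Zane (2001), "Which problems have strongly exponential complexity?", Journal of Computer and System Sciences, 63, 512-530.

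[16] Janson, S., T. Łuczak and A. Ruciński (2000), Random Graphs, John Wiley & Sons, New York.

[17] Knop, D., M. Pilipczuk and M. Wrochna (2018), "Tight complexity lower bounds for integer linear programming with few constraints", arXiv:1811.01296.

[18] Lindström, B. (1965), "On a combinatorial problem in number theory", Canadian Mathematical Bulletin, 8, 477-490.

[19] Lovett, S., R. Meka, I. Mertz, T. Pitassi and J. Zhang (2022), "Lifting with sunflowers", Proceedings of ITCS.

[20] Martin, R.K., R.L. Rardin and B.A. Campbell (1990), "Polyhedral characterization of discrete dynamic programming", Operations Research, 38, 127-138.

[21] Pelleriti, N. and S. Pokutta (2026), "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578.

[22] Rohwedder, L. and K. Węgrzycki (2024), "Fine-grained equivalence for problems related to integer linear programming", arXiv:2409.03675.

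[23] Rossman, B. (2014), "The monotone complexity of $k$-clique on random graphs", SIAM Journal on Computing, 43, 256-279.

[24] Rothvoss, T. (2017), "The matching polytope has exponential extension complexity", Journal of the ACM, 64(6).

[25] Seymour, P.D. and R. Thomas (1993), "Graph searching and a min-max theorem for tree-width", Journal of Combinatorial Theory B, 58, 22-33.

[26] Yan, H. and H.P. Williams (2007), "Convex hull representations of the *at_least* predicate of constraint satisfaction", Working Paper LSEOR 07.97, London School of Economics.

[27] Yannakakis, M. (1991), "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences, 43, 441-466.
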